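# Power-Mean Guarantees for Rerooting Levin Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The √LTS algorithm of Orseau, Hutter and Lelis (2024) searches a deterministic tree using a policy and a rerooter. Its guarantee on node visits splits the solution path into subtasks, and charges the rerooting weight met during each subtask at the cost of the *hardest* remaining one. We introduce mean-LTS, which takes the same inputs. We prove that it replaces this maximum with power means of any chosen order $p>1$, at the price of a factor $p/(p-1)$. It also pools the weights along a path, which can only lower the subtask costs. As in the original guarantee, weights are measured on the algorithm's own run.

For $p=\infty$ the factor is 1 and the new bound is at most the original one. For $p=1$ each subtask is charged only its own cost, up to a factor $1+\ln q$ when $q$ nodes have weight 1 and the rest have weight 0. For bounds that take one mean over the whole path, the factor $p/(p-1)$ and the logarithm are unavoidable, even for randomized algorithms. On some instances with $q$ unequally weighted rerooting points, √LTS needs at least $2^{q-1}$ visits, while mean-LTS with $p=1$ and the same inputs needs $O(q^2)$.

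## 1 Introduction

We study how many nodes a tree search must visit, given the quality of its side information. Levin Tree Search (LTS) [Orseau et al., 2018] has such a guarantee in terms of a *policy*. The √LTS algorithm [Orseau et al., 2024] adds a *rerooter*, which gives each visited node a weight, and runs an LTS search below each node in proportion to that weight. Where LTS multiplies the difficulties of successive subtasks, √LTS pays for their maximum.

That maximum is paid many times, however. Call a node of positive weight a *clue*, and consider the following environment.

**Example 1 (Comb).** The root starts a path of $q\ge2$ clues of weight 1. At each clue, the policy continues along the path with probability $1/2$, and otherwise enters an infinite unbranched *tooth*. The solution is the $q$th node of the last tooth. Every clue is helpful, and the costs of the successive subtasks add up to less than $4q$. Yet √LTS explores all the teeth equally, and visits at least $q(q-1)$ nodes.

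Appendix A shows that reweighting the clues online does not repair this in general. The later guarantees that we know of also depend on the hardest subtask: Tuero et al. [2026, Theorem 3.2] give one for sums of two rerooters, and Orseau et al. [2026, Theorem 4] use one to learn the rerooter. The latter paper also shows that √LTS can imitate any best-first order within a logarithmic factor, if the policy and the weights are designed for that order. Here the policy and the rerooter are given, and we ask how well they can be used.

We propose mean-LTS. Let $\Delta_j$ be the weight met during subtask $j$, and let $\rho_j$ be the weighted cost of that subtask. The main theorem of Orseau et al. [2024] has the form $\sum_j\Delta_j\max_{l\ge j}\rho_l$. For any chosen $p>1$, mean-LTS visits at most

$$
1+\frac p{p-1}\sum_j\Delta_j\max_{l\ge j}\left(\frac{\Delta_j\rho_j^p+\dots+\Delta_l\rho_l^p}{\Delta_j+\dots+\Delta_l}\right)^{1/p}
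$$

nodes. Another setting of the algorithm removes the maximum altogether, and visits at most

$$
1+\sum_j\Delta_j\,(e+\rho_j)\ln^2(e+\rho_j)
$$

nodes. Both bounds hold for every policy, rerooter and decomposition. In addition, our $\rho_j$ benefits from all the weights on the path of subtask $j$, whereas the original cost uses only the first.

Several ingredients are classical. Weighted time sharing goes back to Levin [1973]. Logarithmic overheads for unknown running times appear in Luby et al. [1993] and Kirkpatrick [2009], and pricing an item by its recency appears in Bentley et al. [1986]. Our algorithm keeps a clock that resembles the virtual time of fair queueing [Demers et al., 1989]. We analyse it with the covering argument behind the one-sided maximal inequality [Hardy and Littlewood, 1930; Riesz, 1932].

Section 2 fixes notation, and Section 3 derives lower bounds from Example 1. Section 4 shows how to pool weights. Section 5 gives the algorithm and the main theorem. Section 6 makes the algorithm robust to clue overload and to the choice of $p$.

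## 2 Notation and Background

We use the setting of Orseau et al. [2024]. The tree has root $n_1$, and each node $n$ has a finite set $\mathcal C(n)$ of children. We write $u\prec v$ if $u$ is a strict ancestor of $v$, and $u\preceq v$ if equality is allowed. A *policy* gives the children of $u$ probabilities $\pi(v|u)$ that sum to at most 1. For $u\preceq v$, $\pi(v|u)$ is the product of these probabilities along the path. The LTS cost of reaching $n$ from $a\prec n$ is

$$
c(a,n)=\sum_{a\prec u\preceq n}\frac1{\pi(u|a)} .
$$

This is the rooted slenderness cost $\frac\lambda\pi(n;a)$ of Orseau et al. [2024], minus 1.

A *search* is any sequence $n_1,n_2,\dots$ with $n_t\in Q_t$, where $Q_1=\{n_1\}$ and $Q_{t+1}=(Q_t\setminus\{n_t\})\cup\mathcal C(n_t)$. A solution is recognized only when it is visited, so we let searches run without stopping. When $n_t$ is visited, the *rerooter* assigns it a weight $w_t=w(n_t)\ge0$, which may depend on the whole history. We assume $w_1>0$, and write $w[a,t)=\sum_{a\le k<t}w_k$.

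A *subtask decomposition* of $n_T$, for $T\ge2$, is a chain $n_1=n_{T_1}\prec\dots\prec n_{T_m}=n_T$. We require $\pi(n_T|n_1)>0$ and $w_{T_j}>0$ for $j<m$, since otherwise some weighted subtask cost is infinite. For $j<m$ put

$$
c_j=c(n_{T_j},n_{T_{j+1}}),\qquad \Delta_j=w[T_j,T_{j+1}),\qquad\text{and let}\quad W=\sum_{j<m}\Delta_j=w[1,T).
$$

√LTS always visits a node $n\in Q_t$ that minimizes $\min_{a\prec n}c(a,n)/w(a)$. Its guarantee [Orseau et al., 2024, Theorem 11] is that, for every decomposition,

$$
T\le B:=\sum_{j<m}\Delta_j\max_{j\le l<m}\frac{c_l+1}{w_{T_l}} .\tag{1}
$$

Our bounds use weighted costs $\rho_j$, defined in Section 4. For now it is enough to know that $\rho_j\le c_j/w_{T_j}$, with equality if no clue lies strictly between $n_{T_j}$ and $n_{T_{j+1}}$ on the path. For $1\le p<\infty$ define

$$
M_p(j,l)=\left(\frac{\sum_{i=j}^l\Delta_i\rho_i^p}{\sum_{i=j}^l\Delta_i}\right)^{1/p},\qquad M_p=M_p(1,m-1),\qquad N_p=\Big(\sum_{j<m}\Delta_j\rho_j^p\Big)^{1/p}.
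$$

For $p=\infty$ these are the corresponding maxima of the $\rho_i$. In all cases $N_p=W^{1/p}M_p$. We write $p'=p/(p-1)$, with $\infty'=1$, and

$$
H_{p,q}=\sum_{i=1}^q i^{-1/p},\qquad H_q=H_{1,q}\le1+\ln q .
$$

A *gauge* is a nondecreasing function $\Phi:(0,\infty)\to(0,\infty)$.

**Remark 2 (Dependence on the run).** As in (1), the weights and the $\Delta_j$ are those of the search being analysed. Two algorithms may meet different clues, so a smaller bound need not mean fewer visits on every instance. In all our examples, the final bounds do not depend on the run.

## 3 Lower Bound

We first determine what an improvement of (1) must cost. For $q\ge1$ and $0<\delta\le1/2$, the *comb* has a spine $v_1,\dots,v_{q+1}$, where $v_1$ is the root and $v_{q+1}$ is a leaf. For $k\le q$, the node $v_k$ has two children: $v_{k+1}$ with probability $\delta$, and $s_{k,1}$ with probability $1-\delta$. The tooth $s_{k,1},s_{k,2},\dots$ is an infinite chain with conditional probabilities 1. The nodes $v_1,\dots,v_q$ have weight 1, and all others have weight 0.

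We decompose $s_{k,y}$ as $v_1\prec\dots\prec v_k\prec s_{k,y}$, and write $i=q-k+1$. In every search,

$$
\Delta_j=1,\quad\rho_j=\frac1\delta\quad(j<k),\qquad\quad\Delta_k\le i,\quad\rho_k=\frac y{1-\delta}.\tag{2}
$$

An algorithm *satisfies* a bound on a comb if the bound holds in expectation for every tooth node, with this decomposition.

**Theorem 3.** Consider any deterministic or randomized search algorithm, which may be told the comb. Below, $b\ge0$ may depend on the comb but not on the tooth node.

**(a)** Let $p\in[1,\infty]$. If it satisfies $T\le b+\kappa N_p$ on all combs with $q$ clues, then $\kappa\ge H_{p,q}$. If $p>1$ and it satisfies $T\le b+\kappa WM_p$ on all combs, then $\kappa\ge p'$.

**(b)** If it satisfies both $T\le b+\alpha B$ and $T\le b+\beta N_1$ on all combs with $q$ clues, then
$$\sum_{i=1}^q\max\Big\{\frac1{\alpha q},\frac1{\beta i}\Big\}\le1 .$$

**(c)** If it satisfies $T\le b+\gamma\inf_{p\in[1,\infty]}H_{p,q}N_p$ on all combs with $q$ clues, then $\gamma\ge\frac1e\ln(1+\ln q)$.

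**(d)** If a gauge has $\int_1^\infty dy/\Phi(y)=\infty$, then there is no constant $\kappa$ for which the algorithm satisfies $T\le\kappa\big(1+\sum_j\Delta_j\Phi(\rho_j)\big)$ on all combs.

*Proof.* Let $T_{i,y}$ be the step at which $s_{q-i+1,y}$ is visited. We first show that, for constants $a_i>0$ and $b'\ge0$,

$$
\mathbb E\,T_{i,y}\le a_iy+b'\ \text{ for all }i,y\qquad\Longrightarrow\qquad\sum_{i=1}^q\frac1{a_i}\le1 .\tag{3}
$$

Distinct nodes are visited at distinct steps. Hence, by Jensen's inequality,

$$
\sum_{i\le q}\sum_{y\le Y}\frac1{a_iy+b'}\le\mathbb E\sum_{i\le q}\sum_{y\le Y}\frac1{T_{i,y}}\le1+\ln(qY).
$$

Dividing by $\ln Y$ and letting $Y\to\infty$ gives (3). Next, (2) implies

$$
N_p\le\frac{i^{1/p}\,y}{1-\delta}+\frac q\delta,\qquad B\le\frac{qy}{1-\delta}+q\Big(1+\frac1\delta\Big).
$$

In parts (a)–(c) we apply (3) and then let $\delta\to0$.

(a) Take $a_i=\kappa i^{1/p}/(1-\delta)$ for the first claim. For the second, $WM_p\le q^{1-1/p}N_p$, so $\kappa\ge q^{1/p-1}H_{p,q}$. This tends to $\int_0^1x^{-1/p}dx=p'$ as $q\to\infty$.

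(b) Take $a_i=\min\{\alpha q,\beta i\}/(1-\delta)$.

(c) For each $i$, choose $p$ so that $\eta=1-1/p$ equals $1/(1+\ln(q/i))$. Since $H_{p,q}\le q^\eta/\eta$, we have $H_{p,q}\,i^{1/p}\le i(q/i)^\eta/\eta\le e\,i(1+\ln(q/i))$. The last expression increases with $i$ on $[1,q]$, so

$$
e\gamma\ge\sum_{i=1}^q\frac1{i(1+\ln(q/i))}\ge\int_1^q\frac{dx}{x(1+\ln(q/x))}=\ln(1+\ln q).
$$

(d) Take $\delta=1/2$ and $z_y=\Phi(2)/\Phi(2y)\le1$, so that $\sum_yz_y=\infty$. Consider the tooth nodes with $y\le Y$ and $i\le qz_y$. By (2), each has $\sum_j\Delta_j\Phi(\rho_j)\le2q\Phi(2)$. There are at least $q\sum_{y\le Y}z_y-Y$ of them, and one has expected visit time at least half their number. Letting $q\to\infty$ gives $4\kappa\Phi(2)\ge\sum_{y\le Y}z_y$, which fails for large $Y$. ∎

By part (b), keeping (1) with $\alpha=1$ forces $\beta\ge q$. A useful additive bound therefore requires giving up some constant factor in (1). We will see that this factor can be arbitrarily close to 1.

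## 4 Pooled Cost Functions

√LTS reaches a node through its single best ancestor, although the weights of all ancestors count toward $W$. Orseau et al. [2024, Appendix C] note that accumulating weights by a harmonic mean of costs can break their counting argument. We accumulate them differently.

**Definition 4 (Pooled cost).** For $a\prec n$ with $w(a)>0$ and $\pi(n|a)>0$, let

$$
\rho(a,n)=\max_{a\prec v\preceq n}\frac{c(a,v)}{\omega(a,v)},\qquad\text{where}\quad\omega(a,v)=\sum_{a\preceq u\prec v}\frac{w(u)}{\pi(u|a)} .
$$

Otherwise let $\rho(a,n)=\infty$. For a decomposition, put $\rho_j=\rho(n_{T_j},n_{T_{j+1}})$.

The function $\rho(a,\cdot)$ is nondecreasing along paths. It involves only the weights of strict ancestors of $n$, so it is known when $n$ enters the queue. Since $\omega(a,v)\ge w(a)$, we have $\rho(a,n)\le c(a,n)/w(a)$, with equality if no clue lies strictly between $a$ and $n$.

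The next lemma replaces the composition of self-counting cost functions. Its proof extends the conservation argument of Orseau et al. [2024, Appendix B] from one source to many.

**Lemma 5 (Pooling).** Let $S=\{n_1,\dots,n_T\}$ be the first $T$ nodes of a search, and let $L:S\to[0,\infty)$. Call $n\in S$ *covered* if some $a\prec n$ satisfies $L(u)\ge\rho(a,n)$ for all $a\preceq u\prec n$. Then at most $\sum_{u\in S}w(u)L(u)$ nodes are covered.

*Proof.* We pour $w(u)L(u)$ units of flow just below each node $u$. Each node absorbs up to one unit of its inflow and forwards the rest according to the policy. Formally, let $I(n_1)=0$ and

$$
O(u)=\max\{I(u)-1,0\}+w(u)L(u),\qquad I(v)=\pi(v|u)\,O(u)\quad\text{for }v\in\mathcal C(u)\cap S .
$$

Then $\sum_SI\le\sum_SO$, and $\min\{1,I(u)\}=I(u)-O(u)+w(u)L(u)$. Summing gives

$$
\sum_{u\in S}\min\{1,I(u)\}\le\sum_{u\in S}w(u)L(u).
$$

It remains to show that $I(n)\ge1$ whenever $n$ is covered through some $a$. Put $\rho=\rho(a,n)$. We prove by induction that, for $a\prec v\preceq n$,

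$$
I(v)-1\ge\pi(v|a)\big(\rho\,\omega(a,v)-c(a,v)\big).
$$

This suffices, because the right side is nonnegative by the definition of $\rho$. If $v$ is a child of $a$, the claim reads $I(v)\ge\pi(v|a)\rho\,w(a)$, which holds since $L(a)\ge\rho$. If $v$ is a child of $u\succ a$, then

$$
\begin{aligned}
I(v)&\ge\pi(v|u)\big(I(u)-1+\rho\,w(u)\big)\\
&\ge\pi(v|a)\Big(\rho\,\omega(a,u)+\frac{\rho\,w(u)}{\pi(u|a)}-c(a,u)\Big)\\
&=\pi(v|a)\big(\rho\,\omega(a,v)-c(a,v)\big)+1 .\qquad∎
\end{aligned}
$$

## 5 The mean-LTS Algorithm and its Guarantee

We want a bound in terms of $\sum_j\Delta_j\Phi(\rho_j)$. Suppose that a queued node $n$ is visited at step $t$, and that its last subtask starts at $n_a$. That subtask contributes $w[a,t)\,\Phi(\rho(n_a,n))$. We account for the earlier subtasks with a clock value $F_a$, recorded at step $a$, and visit the node with the smallest total.

**Definition 6 (Greedy steps).** Fix a gauge $\Phi$ and any search. Let $F_1=0$. For $t\ge2$ and $n\in Q_t$, let

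$$
K_t(n)=\min_{\substack{n_a\prec n\\ \rho(n_a,n)<\infty}}\Big\{F_a+w[a,t)\,\Phi\big(\rho(n_a,n)\big)\Big\},\qquad F_t=\min_{n\in Q_t}K_t(n),\tag{4}
$$

with $\min\emptyset=\infty$. Step $t$ is *$\Phi$-greedy* if $K_t(n_t)=F_t$. For $\Phi(y)=y^p$ we say *$p$-greedy*. Step $t$ is *$\infty$-greedy* if $n_t$ minimizes $\min_{a\prec n}\rho(a,n)$ over $n\in Q_t$.

The algorithm mean-LTS, with parameter $p$ or $\Phi$, takes only greedy steps and breaks ties arbitrarily. For $p=\infty$ it is a best-first search with the pooled cost. Otherwise it runs as follows.

> **Algorithm 1 (mean-LTS).** Visit the root, obtain $w_1$, and set $F_1=0$. For $t=2,3,\dots$, while $Q_t\ne\emptyset$:
> 1. Choose $n_t\in\arg\min_{n\in Q_t}K_t(n)$ and record $F_t=K_t(n_t)$.
> 2. Visit $n_t$ and obtain $w_t$ from the rerooter.
> 3. Replace $n_t$ in the queue by its children.

The keys grow whenever new weight is met, so old clues gradually lose priority. Appendix C explains how to maintain them.

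We state the main theorem for arbitrary searches, which will let us mix several kinds of steps in Section 6. For mean-LTS itself, $G=T-1$.

**Theorem 7 (mean-LTS guarantee).** Consider any policy, rerooter and search, and any subtask decomposition of $n_T$. Let $G$ be the number of steps among $2,\dots,T$ that are greedy for the stated parameter.

**(a)** For $1<p\le\infty$,

$$
G\le p'\sum_{j<m}\Delta_j\max_{j\le l<m}M_p(j,l)\qquad\text{and}\qquad G\le p'\,WM_p .\tag{5}
$$

**(b)** For $p=1$, if at most $q$ of $w_1,\dots,w_{T-1}$ are positive and $w_{\min}$ is the least positive one,

$$
G\le\min\Big\{q,\ 1+\ln\frac W{w_{\min}}\Big\}\sum_{j<m}\Delta_j\rho_j .
$$

**(c)** For $1\le p\le\infty$, if all weights are 0 or 1 and $W\le q$, then $G\le H_{p,q}N_p$.

**(d)** For any gauge $\Phi$,

$$
G\le\Big(\int_0^\infty\frac{dy}{\Phi(y)}\Big)\sum_{j<m}\Delta_j\Phi(\rho_j).
$$

The proof is in Appendix B. Its idea is that much work below a clue forces the clock to run fast over some interval starting at that clue. A maximal inequality limits the total weight of such clues.

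By Theorem 3(a), the factor in (c) is optimal for every $p$ and $q$, and so is the factor $p'$ in the second bound of (5). Now take a gauge that is bounded away from zero. By (d) and Theorem 3(d), a guarantee $T=O\big(1+\sum_j\Delta_j\Phi(\rho_j)\big)$ is attainable *if and only if* $\int_1^\infty dy/\Phi(y)<\infty$. For $\Phi(y)=(e+y)\ln^2(e+y)$, the integral in (d) equals 1.

**Corollary 8 (Comparison with √LTS).** For $1<p\le\infty$, mean-LTS satisfies

$$
T\le1+p'\sum_{j<m}\Delta_j\max_{j\le l<m}M_p(j,l)\le p'B .
$$

*Proof.* A mean is at most the maximum, and $\rho_l\le c_l/w_{T_l}$. So each term of the sum is at most the corresponding term of $B$. The last term is smaller by at least $\Delta_{m-1}/w_{T_{m-1}}\ge1$. Finally, $1+p'(B-1)\le p'B$. ∎

**Example 9 (Example 1, continued).** Here every $\Delta_j=1$, so $N_p\le N_1<4q$. With $p=1$, mean-LTS takes at most $1+4qH_q$ visits, against at least $q(q-1)$ for √LTS. Every finite $p>1$ also improves the exponent, with at most $1+4p'q^{2-1/p}$ visits.

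More generally, suppose that all weights are 0 or 1, and that the tree has at most $h$ clues besides the $m-1$ subtask roots. Then $\sum_j(\Delta_j-1)\le h$, and $p=1$ gives

$$
T\le1+H_{m-1+h}\Big(\sum_{j<m}c_j+h\max_{j<m}c_j\Big).
$$

Only the extra clues are charged the maximum cost. In (1), all $m-1+h$ clues may be.

**Example 10 (Decaying weights).** Take the comb with $\delta=1/2$, change the weights to $w(v_k)=2^{1-k}$, and let the solution be $v_{q+1}$. Its √LTS cost is at least $2^q$, while $s_{1,y}$ has cost $2y$. So √LTS visits at least $2^{q-1}$ nodes. Decomposing along the spine gives $\Delta_j\rho_j=2$ for every $j$. By Theorem 7(b), mean-LTS with $p=1$ visits at most $1+2q^2$ nodes.

**Example 11 (Pooling alone).** The root starts a chain of $d$ nodes of weight 1, with conditional probabilities 1. The solution is a child of the last one, with probability $1/C$. There are no other clues. Every decomposition has $B\ge dC$. With a single subtask, $\rho_1=(d-1+C)/d$, so $p=\infty$ gives $T\le d+C$. The new bound can thus be smaller than (1) by an unbounded factor even when $p'=1$.

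## 6 Robustness

### 6.1 Clue Overload

If clues are very frequent, $\Delta_j$ can grow as fast as the duration of subtask $j$, and the bounds above become vacuous. Orseau et al. [2024, Section 6] address this by transforming input weights $\tilde w_t$. Up to a logarithm, their bound then multiplies the cost of a subtask by the input weight met up to its start. Using a transformation from the family in their Appendix F, we charge each subtask the smaller of that quantity and the input weight met during the subtask.

**Corollary 12 (Robust guarantee).** Given input weights $\tilde w_t\ge0$ with $\tilde w_1>0$, run mean-LTS with

$$
w_t=\frac1{1+\tilde w[1,t)}-\frac1{1+\tilde w[1,t+1)},\qquad\Phi(y)=(e+y)\ln^2(e+y).
$$

For any decomposition, let $\tilde\Delta_j=\tilde w[T_j,T_{j+1})$ and $X_j=1+\tilde w[1,T_j+1)$. Then

$$
T\le1+4\sum_{j<m}\frac{\min\{\tilde\Delta_j,X_j\}}{\tilde w_{T_j}}\;c_j\,\ln^2\frac{4X_j^2c_j}{\tilde w_{T_j}} .
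$$

Moreover, every node of positive path probability is eventually visited.

*Proof.* Let $x=1+\tilde w[1,T_j)$. Then $w_{T_j}=\tilde w_{T_j}/(xX_j)$ lies between $\tilde w_{T_j}/X_j^2$ and 1. Since $x+\tilde\Delta_j\ge\max\{\tilde\Delta_j,X_j\}$,

$$
\frac{\Delta_j}{w_{T_j}}=\frac{\tilde\Delta_jX_j}{(x+\tilde\Delta_j)\,\tilde w_{T_j}}\le\frac{\min\{\tilde\Delta_j,X_j\}}{\tilde w_{T_j}} .
$$

As $c_j\ge1$, we have $e+\rho_j\le4c_j/w_{T_j}$. The bound now follows from Theorem 7(d).

Suppose that a node $n$ of positive path probability is unvisited after $t$ steps. Extend these steps by walking directly to $n$, and apply the same estimate to this search with $m=2$. It bounds $G\ge t-1$ by a quantity that depends only on $\tilde w_1$ and $c(n_1,n)$. So $t$ cannot be arbitrarily large. ∎

### 6.2 Choice of the Exponent

Theorem 7 places no condition on the non-greedy steps. Several exponents can therefore share one search tree, each with its own clock.

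**Corollary 13 (Sharing steps).** Suppose that all weights are 0 or 1, and that there are at most $q$ clues.

**(a)** For each $\varepsilon\in(0,1)$, one search, which need not know $q$, satisfies for every decomposition

$$
T\le\min\Big\{\frac B{1-\varepsilon},\ 1+\frac{1+H_qN_1}\varepsilon\Big\}.
$$

**(b)** If $q\ge3$ is known, one search satisfies for every decomposition

$$
T\le\big(\lceil\log_2\ln q\rceil+2\big)\Big(1+4\inf_{p\in[1,\infty]}H_{p,q}N_p\Big).
$$

*Proof.* (a) Make step $t$ 1-greedy if $\lfloor\varepsilon(t-1)\rfloor>\lfloor\varepsilon(t-2)\rfloor$, and $\infty$-greedy otherwise. Theorem 7(c) gives $\lfloor\varepsilon(T-1)\rfloor\le H_qN_1$. Theorem 7(a) and the proof of Corollary 8 give $(1-\varepsilon)(T-1)\le B-1$.

(b) Index the exponents by $\eta=1-1/p$, and write $N(\eta)=N_p$ and $U(\eta)=H_{p,q}N_p$. Let $J=\lceil\log_2\ln q\rceil$, and cycle through greedy steps for the $J+2$ values $\eta=0,1,\frac12,\dots,2^{-J}$. By Theorem 7(c), $T\le(J+2)(1+U(\xi))$ for each grid value $\xi$. It remains to find, for each $\eta$, a grid value with $U(\xi)\le4U(\eta)$.

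Hölder's inequality gives $N(\xi)\le q^{\eta-\xi}N(\eta)$ for $\xi\le\eta$. If $\eta\ln q\le1$, then $U(0)\le eU(\eta)$, because $H_q\le H_{p,q}$. Otherwise the grid contains some $\xi\in(\eta/2,\eta]$. Comparison with an integral gives $(q^\eta-1)/\eta\le H_{p,q}\le q^\eta/\eta$, and likewise for $\xi$. Hence

$$
U(\xi)\le\frac{q^\eta N(\eta)}\xi\le\frac{2\,U(\eta)}{1-1/e}\le4U(\eta).\qquad∎
$$

Both overheads are necessary. Theorem 3(c) matches the order $\ln\ln q$ in (b). For (a), fix $\alpha=1/(1-\varepsilon)$ and let $h=\lceil q/\ln q\rceil$. Theorem 3(b) implies $(1-h/q)/\alpha+H_h/\beta\le1$. Therefore $\beta\ge(1-o(1))(\ln q)/\varepsilon$ as $q\to\infty$, which matches (a) including the leading constant.

## 7 Conclusion

A rerooting search need not charge every clue the cost of the hardest subtask. With the same policy and rerooter as √LTS, mean-LTS pays for a power mean of pooled costs within a constant factor, or for their weighted sum within logarithmic factors. For 0/1 weights, the optimal factor in the whole-path bound is $H_{p,q}$ for every exponent and every number of clues.

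We have not evaluated the algorithm experimentally. Since the additive bounds contain one term per subtask, they may also be useful as losses for learning rerooters.

## Appendix A: √LTS on Combs

We use two facts about best-first search. If a node and all its non-root ancestors cost strictly less than $n$, then that node is visited before $n$. Conversely, no node visited after the root and before $n$ costs more than the maximum cost on the path to $n$. Both hold because the queue always contains a node of the path to each unvisited node.

In Example 1, the non-root spine nodes cost 2 and $s_{k,y}$ costs $2y$. So all $q(q-1)$ nodes $s_{k,y}$ with $y<q$ precede the solution $s_{q,q}$. Choosing other clue weights online does not remove the gap.

**Proposition 14.** Consider combs with $\delta=1/2$, where the children and the clue status of a node are revealed only when it is visited. Give √LTS any deterministic rerooter that uses only the observed history, gives positive weight to the root, and gives weight 0 outside $v_1,\dots,v_q$.

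For every $r\ge2$ there are $k\le q\le r$ with the following property. If √LTS reaches $s_{k,y}$ in $T_y$ visits, and mean-LTS with $p=1$ and unit clue weights reaches it in $T_y'$ visits, then

$$
\liminf_{y\to\infty}\frac{T_y}{T'_y}\ge\frac{r-1}{4H_r\ln r}.
$$

*Proof.* All √LTS costs are finite, and only finitely many lie below any threshold, so every node is eventually visited. The runs on the combs with $q$ and $r$ clues agree until $v_{q+1}$ is visited. Hence $w(v_k)$ does not depend on $q\ge k$.

Put $\mu_k=\max_{a\le k}2^{a-k}w(v_a)>0$ and $Z_q=\mu_1+\dots+\mu_q$. Since $c(v_a,s_{k,y})=2^{k-a+1}y+O(1)$, the √LTS cost of $s_{k,y}$ is $2y/\mu_k+O(1)$ as $y\to\infty$. Costs increase along each tooth and are bounded on the spine. The two facts above then give $T_y=yZ_q/\mu_k+O(1)$.

Let $R$ be the maximum of $Z_q/((q-k+1)\mu_k)$ over $k\le q\le r$. Taking $k=q$ gives $Z_{q-1}\le(1-1/R)Z_q\le e^{-1/R}Z_q$. Taking $k=1$ and $q=r$ gives $Z_r\le RrZ_1$. Therefore $r-1\le R\ln(Rr)$. If $R\le r$ this yields $R\ge(r-1)/(2\ln r)$, and if $R>r$ the same inequality is immediate.

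Choose $k,q$ attaining $R$. Theorem 7(c) and (2) give $T'_y\le2H_r(q-k+1)y+O(1)$. So the limit inferior is at least $R/(2H_r)$. ∎

## Appendix B: Proof of Theorem 7

Fix the search and the decomposition. We first treat a gauge $\Phi$, which covers every finite $p$. The case $p=\infty$ comes last.

**Lemma 15 (Clock).**

(i) If $n_a\prec n_b$, $\rho(n_a,n_b)<\infty$ and $a\le t\le b$, then $F_t\le F_a+w[a,t)\,\Phi(\rho(n_a,n_b))$.

(ii) We have $0=F_1\le F_2\le\dots\le F_T\le\sum_{j<m}\Delta_j\Phi(\rho_j)<\infty$.

*Proof.* (i) The case $t=a$ is trivial. For $a<t\le b$, the queue $Q_t$ contains a node $v$ with $n_a\prec v\preceq n_b$. Now use $F_t\le K_t(v)$, the term of $n_a$ in (4), and $\rho(n_a,v)\le\rho(n_a,n_b)$.

(ii) Clearly $F_2\ge0$. Let $t\ge2$ and $n\in Q_{t+1}$. If $n\in Q_t$, then $K_{t+1}(n)\ge K_t(n)\ge F_t$. Otherwise $n$ is a child of $n_t$. The term of $n_t$ in $K_{t+1}(n)$ is then at least $F_t$. The term of any $n_a\prec n_t$ is at least $K_t(n_t)\ge F_t$, because $\rho(n_a,n)\ge\rho(n_a,n_t)$. Thus $F_{t+1}\ge F_t$. The bound on $F_T$ follows by applying (i) to each subtask. ∎

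For each greedy step $t\le T$, fix an ancestor $n_{a(t)}$ attaining the minimum in $K_t(n_t)$, and put $y_t=\rho(n_{a(t)},n_t)$. Define the *level* of $n_k$ by

$$
L_k=\max\{y_t:\ t\le T\text{ is greedy and }n_{a(t)}\preceq n_k\prec n_t\},
$$

with $\max\emptyset=0$. Every greedily visited node is covered for these levels, and $L_T=0$. So Lemma 5 gives

$$
G\le\sum_{k<T}w_kL_k .\tag{6}
$$

If $L_k>0$, choose a step $\tau(k)\in(k,T]$ attaining the maximum, and let $a=a(\tau(k))$. Greediness gives $F_{\tau(k)}=F_a+w[a,\tau(k))\,\Phi(L_k)$. Lemma 15(i), with $b=\tau(k)$, gives $F_k\le F_a+w[a,k)\,\Phi(L_k)$. Subtracting,

$$
F_{\tau(k)}-F_k\ge w[k,\tau(k))\,\Phi(L_k).\tag{7}
$$

The next lemma is a discrete, localized form of the one-sided maximal inequality.

**Lemma 16 (Few high levels).** Let $1\le t_0<t_1\le T$ and $D=w[t_0,t_1)$. Suppose that $A>0$ satisfies

$$
F_t-F_{t_0}\le A\,w[t_0,t)\qquad\text{for all }t_1\le t\le T.\tag{8}
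$$

For $y>0$, let $E_y=\{k:t_0\le k<t_1,\ L_k\ge y\}$ and $w(E_y)=\sum_{k\in E_y}w_k$. Then $w(E_y)\le AD/\Phi(y)$.

*Proof.* Since $w(E_y)\le D$, we may assume that $\Phi(y)>A$ and $E_y\ne\emptyset$. Let $k_1=\min E_y$. Let $k_{i+1}$ be the least element of $E_y$ that is at least $\tau(k_i)$, for as long as one exists. The intervals $[k_i,\tau(k_i))$ are disjoint and cover $E_y$.

Let $t$ be the larger of $t_1$ and the right endpoint of the last interval. All the intervals lie in $[t_0,t)$. They also cover $[t_1,t)$, because the last one starts before $t_1$. Using (7), the monotonicity of $F$, and (8) in turn,

$$
\Phi(y)\big(w(E_y)+w[t_1,t)\big)\le\sum_i\big(F_{\tau(k_i)}-F_{k_i}\big)\le F_t-F_{t_0}\le A\big(D+w[t_1,t)\big).
$$

As $\Phi(y)>A$, this implies $\Phi(y)\,w(E_y)\le AD$. ∎

*Proof of Theorem 7.* By Lemma 15(ii), condition (8) holds for the *whole run*:

$$
t_0=1,\qquad t_1=T,\qquad D=W,\qquad A=\frac1W\sum_{j<m}\Delta_j\Phi(\rho_j).
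$$

**Part (d).** By (6) and Lemma 16 for the whole run,

$$
G\le\sum_{k<T}w_kL_k=\int_0^\infty w(E_y)\,dy\le AW\int_0^\infty\frac{dy}{\Phi(y)} .
$$

**An estimate for finite $p$.** Let $\Phi(y)=y^p$, and take any $t_0,t_1,A$ satisfying (8). Sort the indices of positive weight in $[t_0,t_1)$ by nonincreasing level. Let $u_i$ and $\ell_i$ be the weight and level of the $i$th one, and let $D_i=u_1+\dots+u_i$. If $\ell_i>0$, Lemma 16 gives $D_i\le w(E_{\ell_i})\le AD/\ell_i^p$. Hence

$$
\sum_{t_0\le k<t_1}w_kL_k\le(AD)^{1/p}\sum_iu_iD_i^{-1/p}.\tag{9}
$$

For $p>1$, the last sum is at most $\int_0^Dx^{-1/p}dx=p'D^{1-1/p}$, so

$$
\sum_{t_0\le k<t_1}w_kL_k\le p'DA^{1/p}.\tag{10}
$$

**Whole-path bounds for finite $p$.** For the whole run, $A^{1/p}=M_p$ and $(AD)^{1/p}=N_p$. We combine (6) with these estimates.

- Inequality (10) gives the second bound of (5).
- For $p=1$, each $u_i/D_i$ is at most 1, and for $i\ge2$ it is at most $\ln(D_i/D_{i-1})$. So the last sum in (9) is at most $\min\{q,1+\ln(W/w_{\min})\}$. This proves (b).
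- For 0/1 weights, $u_i=1$ and $D_i=i$, so that sum is at most $H_{p,q}$. This proves (c).

**The first bound of (5) for finite $p$.** Fix $j<m$, and take $t_0=T_j$, $t_1=T_{j+1}$ and $A=\max_{j\le l<m}M_p(j,l)^p$. We check (8). Let $T_l<t\le T_{l+1}$ with $l\ge j$, and put $x=w[T_l,t)\in[0,\Delta_l]$. Applying Lemma 15(i) to subtasks $j,\dots,l$ gives the first inequality in

$$
F_t-F_{T_j}\le\sum_{i=j}^{l-1}\Delta_i\rho_i^p+x\rho_l^p\le A\Big(\sum_{i=j}^{l-1}\Delta_i+x\Big)=A\,w[T_j,t).
$$

The second inequality holds at $x=0$ and at $x=\Delta_l$ by the choice of $A$. It holds in between because both sides are affine in $x$. Now (10) yields

$$
\sum_{T_j\le k<T_{j+1}}w_kL_k\le p'\Delta_j\max_{j\le l<m}M_p(j,l).
$$

Summing over $j$ and using (6) proves the claim.

**The case $p=\infty$.** For an $\infty$-greedy step $t$, let $n_{a(t)}$ minimize $\rho(\cdot,n_t)$, and define $y_t$ and $L_k$ as before. If $T_l<t\le T_{l+1}$, then $Q_t$ contains a node $v$ with $n_{T_l}\prec v\preceq n_{T_{l+1}}$. Therefore $y_t\le\rho(n_{T_l},v)\le\rho_l$.

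Since $L_k$ involves only steps $t>k$, it follows that $L_k\le\max_{j\le l<m}\rho_l$ for $T_j\le k<T_{j+1}$. Inequality (6) still holds by Lemma 5, so

$$
G\le\sum_{j<m}\Delta_j\max_{j\le l<m}\rho_l\le WM_\infty .
$$

This proves (a) for $p=\infty$. It also proves (c), because $H_{\infty,q}=q\ge W$ and $N_\infty=M_\infty$. ∎

## Appendix C: Calculating the Keys

For each queued node $n$ and each ancestor $n_a$ of finite pooled cost, store $\pi(n|n_a)$, $c(n_a,n)$, $\omega(n_a,n)$ and $\rho(n_a,n)$. These follow in constant time from the values at the parent of $n$. The corresponding term of (4) is a fixed affine function of $x=w[1,t)$:

$$
x\mapsto F_a+\big(x-w[1,a)\big)\,\Phi\big(\rho(n_a,n)\big).
$$

A greedy step is therefore a query for the lowest of a set of lines at a given point. For $N$ lines, such queries, as well as insertions and deletions, take $O(\log^2N)$ operations [M. Overmars and J. van Leeuwen, Maintenance of configurations in the plane, *Journal of Computer and System Sciences*, 1981]. A generated node with $d$ clue ancestors thus costs $O(d\log^2N)$ arithmetic operations and $d$ evaluations of $\Phi$.
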